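\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exit wall of Brownian motion\\ in a truncated Weyl chamber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We condition $k\ge2$ independent Brownian motions in an interval to avoid each other and the end points up to time $t$, and ask which collision occurs first afterwards. As $t\to\infty$, each of the $k-1$ neighbouring pairs has limiting probability exactly $2/(2k+1)$, and each end point has $3/(4k+2)$. We also identify the limiting law of the collision point. The underlying result concerns the principal Dirichlet eigenfunction of the truncated Weyl chambers of types A and C. Its normal derivative has the same distribution on all $k-1$ collision walls, although for $k\geq4$ these walls are not all congruent. Equivalently, in a one-parameter family of Selberg-type integrals with a doubled particle, the value does not depend on the rank of that particle.
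\end{abstract}

\section{Introduction}\label{sec-intro}

This paper is about the place at which a Brownian motion leaves a truncated Weyl chamber after staying in it for a long time. Let $k\ge2$, let $B=(B_1,\dots,B_k)$ be a standard Brownian motion, and put
\[
I=(-\tfrac\pi2,\tfrac\pi2),\qquad W_A=\{x\in\R^k\colon x_1<\dots<x_k\},\qquad U=W_A\cap I^k .
\]
Write $\tau_r$ for the exit time from $rU$, and $h(y)=\prod_{i<j}(y_j-y_i)$ for the Vandermonde determinant in any number of variables. K\"onig and Schmid \cite{KS} found the asymptotics of $\P_x(\tau_r>t)$ when $r$ is fixed or grows with $t$. For $r\ll\sqrt t$ these are governed by the principal Dirichlet eigenvalue and eigenfunction of $-\frac12\Delta$ in $U$. Up to normalisation they are
\begin{equation}\label{f}
\lambda=\frac{k(k+1)(2k+1)}{12},\qquad f(x)=h(\sin x_1,\dots,\sin x_k)\prod_{j=1}^k\cos x_j ,
\end{equation}
see \cite[Remark 2.4, Corollary 2.5]{KS}.

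The number $\lambda$ is the total rate at which the surviving system is killed. We ask how this rate is divided among the possible causes. The simplex $U$ has two \emph{outer walls} and $k-1$ \emph{collision walls}, namely the following subsets of $\overline U$:
\[
F_0=\{x_1=-\tfrac\pi2\},\qquad F_k=\{x_k=\tfrac\pi2\},\qquad F_i=\{x_i=x_{i+1}\}\quad(1\le i\le k-1).
\]
Let $J$ be the almost surely unique index with $B(\tau_r)\in rF_J$. Is a pair next to an end of the interval more likely to collide than a pair in the middle?

Symmetry does not decide this. The vertices $v_0,\dots,v_k$ opposite to $F_0,\dots,F_k$ satisfy $|v_i-v_j|^2=\pi^2|i-j|$, so two collision walls $F_i$ and $F_j$ are congruent only if $j\in\{i,k-i\}$. Nevertheless all pairs are equally likely, in every dimension. The following is a short form of Theorem~\ref{thm-exit}, which has an explicit error bound.

\begin{theorem}[Exit wall]\label{thm-main}
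Fix $k\geq 2$. As $t/r^2\to\infty$, uniformly in $x\in rU$,
\begin{equation}\label{pi}
\P_x(J=i\mid\tau_r>t)\longrightarrow p_i:=
\begin{cases}
\dfrac{2}{2k+1},&\text{if }1\le i\le k-1,\\[2ex]
\dfrac{3}{4k+2},&\text{if }i\in\{0,k\}.
\end{cases}
\end{equation}
\end{theorem}

The limit $p_i$ is proportional to the integral of $|\nabla f|$ over $F_i$. Our second result says that the same equality holds for the integral of any function of $|\nabla f|$. Theorem~\ref{thm-moments} is the full version and includes the outer walls.

\begin{theorem}[Equidistribution of the normal derivative]\label{thm-equi}
For every $k\geq2$, the image of the surface measure on $F_i$ under $|\nabla f|$ is the same for $i=1,\dots,k-1$.
\end{theorem}

This has a consequence for random matrices. If $x$ has density proportional to $f^\beta$ with $\beta>0$, then $\sin x$ is the Jacobi $\beta$-ensemble with weight $(1-y^2)^{(\beta-1)/2}$. We show in Corollary~\ref{cor-gaps} that, for fixed $k$, the probability of $\{x_{i+1}-x_i\le\eps\}$ has the same asymptotics as $\eps\downarrow0$ for all $i$, and we compute the constant.

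We also determine where the collision takes place. Let $Y$ have density proportional to $h$ on $\{-1<y_1<\dots<y_k<1\}$, and let $E_1,\dots,E_k$ be independent standard exponential variables, independent of $Y$. In the limit of Theorem~\ref{thm-main}, and given $J=i\in\{1,\dots,k-1\}$, the variable $\sin(B_i(\tau_r)/r)$ is distributed as the $i$-th smallest zero of $z\mapsto\sum_jE_j/(z-Y_j)$. This follows from Theorem~\ref{thm-point}.

All of this also applies to the chamber $W_C=\{0<x_1<\dots<x_k\}$, because $W_C\cap rI^k$ is a translate of $\frac r2U$. The equidistribution fails for the truncated chamber of type D, and it can fail without truncation; see Remark~\ref{rem-fail}. We do not treat the regimes in which $r$ is of order $\sqrt t$ or larger for fixed $k$.

Exit \emph{times} from Weyl chambers and alcoves were studied by Grabiner \cite{Gra} and by Doumerc and Moriarty \cite{DM}. The exit \emph{position} is classically given by a normal derivative of the killed heat kernel; for $W_A$ see \cite[Appendix C]{CH}. To obtain the probability of a wall one must still integrate over it. For three particles on the line this is a problem in a planar wedge, see for example \cite{HMR}. The closest result to Theorem~\ref{thm-equi} that we know is due to Christianson \cite{Chr}. By an identity of Rellich type he proved that, for any Dirichlet eigenfunction of any simplex, the \emph{square} of the normal derivative has the same mean on all faces. This gives the second moment in Theorem~\ref{thm-equi}. The exit problem needs the first moment, for which the corresponding statement about general simplices is false. To our knowledge Theorems~\ref{thm-main}, \ref{thm-equi} and \ref{thm-point} are new.

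The proof of Theorem~\ref{thm-equi} uses an auxiliary system of $k+1$ particles together with a marked point of opposite charge. A collision wall appears when three particles gather at the marked point. An outer wall appears when the marked point carries two particles to an end of the interval. A differential identity links the two. We derive it by Aomoto's integration by parts \cite{Aom}, in the manner of the recurrences for Selberg correlation integrals in \cite{FR}, and we use complex phases as Dotsenko and Fateev \cite{DF} do. At the parameter value that we need, a vanishing coefficient meets a pole. This step was suggested by Zamolodchikov's higher equations of motion \cite{Zam}, though no field theory is used.

Section~\ref{sec-boundary} contains the proof of Theorem~\ref{thm-equi}. In Section~\ref{sec-exit} we apply it to the exit problem. In Section~\ref{sec-point} we find the law of the collision point, which gives an independent second proof of Theorem~\ref{thm-main}, and we let the dimension diverge.

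\section{Boundary integrals of the principal eigenfunction}\label{sec-boundary}

In this section we compare the integrals
\[
M_i(\beta)=\int_{F_i}|\nabla f|^\beta\,\d S,\qquad i=0,\dots,k,
\]
where $\d S$ denotes surface measure. The symmetry $x\mapsto(-x_k,\dots,-x_1)$ gives $M_0=M_k$.

\begin{theorem}[Moments of the normal derivative]\label{thm-moments}
For all $k\ge2$, $\beta\ge0$ and $1\le i\le k-1$,
\begin{equation}\label{moments}
M_i(\beta)=c(\beta)M_0(\beta),\qquad\text{where}\quad
c(\beta)=2^{(3\beta+1)/2}\,\frac{\Gamma(\beta+\frac12)\,\Gamma(\frac\beta2+1)}{\sqrt\pi\;\Gamma(\frac{3\beta}2+1)} .
\end{equation}
\end{theorem}

A finite measure with compact support is determined by its moments, so this implies Theorem~\ref{thm-equi}.

We first write the $M_i$ in algebraic form. Throughout this section,
\[
\sigma(y)=1-y^2,\qquad a=\frac{\beta-1}2 .
\]
Empty products and integrals over no variables equal one. On a collision wall $F_i$, put $s=\sin x_i$ and let $y_1<\dots<y_{k-2}$ be the sines of the coordinates other than $x_i,x_{i+1}$. Since $f$ vanishes on $F_i$,
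\[
|\nabla f|=\sqrt2\,|\partial_{i+1}f|=\sqrt2\,\sigma(s)^{3/2}\,h(y)\prod_{j=1}^{k-2}\sigma(y_j)^{1/2}(s-y_j)^2,
\qquad \d S=\sqrt2\prod_{j\ne i+1}\d x_j .
\]
Therefore
\begin{equation}\label{gi}
M_i(\beta)=2^{\frac{\beta+1}2}\int_{-1}^1g_i(s)\,\d s,\qquad
g_i(s)=\sigma(s)^{3a+1}\int h(y)^\beta\prod_{j=1}^{k-2}\sigma(y_j)^a|s-y_j|^{2\beta}\,\d y .
\end{equation}
The last integral runs over all $-1<y_1<\dots<y_{k-2}<1$ with exactly $i-1$ entries below $s$. In the same way,
\begin{equation}\label{M0}
M_0(\beta)=\int_{-1<y_1<\dots<y_{k-1}<1}h(y)^\beta\prod_{j=1}^{k-1}\sigma(y_j)^a(1+y_j)^\beta\,\d y .
\end{equation}
We shall prove \eqref{moments} for small \emph{negative} $\beta$ and then continue analytically.

We now define the auxiliary system. Put $n=k+1$ and $b_0=1/(4n^2)$. Fix $\zeta\in\C\setminus\{0\}$, which will count the particles below the marked point $s$. We use a second exponent $\mu$, write $\delta=\mu+\beta$, and let the exponents range over
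\[
\mathcal D=\{(\beta,\mu)\in\C^2\colon\ \Re\beta>-b_0,\ \Re\mu>0,\ \Re(2\mu+\beta)>0\}.
\]
Note that $(\beta,-\beta)\in\mathcal D$ for $\beta\in(-b_0,0)$. Let $\omega(w)=\zeta|w|^\mu$ for $w>0$ and $\omega(w)=|w|^\mu$ for $w\le0$. For $s\in(-1,1)$ and $m=0,1,2,3$ define
\[
\Psi=|h(y_1,\dots,y_n)|^\beta\prod_{j=1}^n\sigma(y_j)^a\,\omega(s-y_j),\qquad u_j=\frac1{s-y_j},
\]
\[
H_m(s)=\int_{[-1,1]^n}u_1\cdots u_m\,\Psi\,\d y,\qquad \Phi_\zeta(s)=\sigma(s)H_2(s)+H_0(s).
\]
Separating the first $m$ variables from the others gives
\begin{equation}\label{split}
H_m(s)=\int_{[-1,1]^m}\kappa_m(s-y_1,\dots,s-y_m)\,R_m(s;y_1,\dots,y_m)\prod_{j=1}^m\sigma(y_j)^a\,\d y_j ,
\end{equation}
where
\[
\kappa_m(w)=|h(w)|^\beta\prod_{j=1}^m\frac{\omega(w_j)}{w_j},\qquad
R_m=\int_{[-1,1]^{n-m}}\prod_{l=m+1}^n\Big[\sigma(y_l)^a\,\omega(s-y_l)\prod_{j<l}|y_l-y_j|^\beta\Big]\d y_l .
\]

\begin{lemma}[Convergence and residue]\label{lem-conv}\leavevmode
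\begin{enumerate}
\item[(i)] $R_m$ is jointly continuous on $[-1,1]^{m+1}\times\mathcal D$.
\item[(ii)] The integrals $H_0,H_1,H_2$ converge absolutely, are continuous on $(-1,1)\times\mathcal D$, and are holomorphic in $(\beta,\mu)$. The same holds for $H_3$ on the part where $\Re\delta>0$.
\item[(iii)] Fix $\beta\in(-b_0,0)$. Then, locally uniformly in $s\in(-1,1)$,
\[
\lim_{\delta\downarrow0}3\delta\,\sigma(s)H_3(s)=(k-2)!\,P(\zeta)\sum_{i=1}^{k-1}\zeta^{i-1}g_i(s),
\]
where $P(\zeta)$ is the integral of $\kappa_3$ over the unit sphere $S^2$ at $\mu=-\beta$. It is a real cubic polynomial that does not depend on $k$, its leading coefficient $P_3$ is positive, and $P(1)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All bounds in this proof are locally uniform in $(\beta,\mu)$. An integrand that is bounded in $L^p$ for some $p>1$ is uniformly integrable. Vitali's theorem then gives continuity of its integral in the parameters, and Morera's theorem gives holomorphy.

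(i) The product $\prod_l\sigma(y_l)^a$ is bounded in $L^{3/2}$, since $\Re a>-\frac23$. The factors $\omega$ are bounded. There are at most $n^2/2$ factors $|y_l-y_j|^\beta$. Each is bounded in $L^{3n^2}$, uniformly in $y_1,\dots,y_m$, since $3n^2b_0<1$. By H\"older's inequality the integrand of $R_m$ is bounded in $L^{6/5}$.

(ii) The kernels $\kappa_1$ and $\kappa_2$ are locally in $L^p$ for some $p>1$. For $\kappa_1$ this holds because $\Re\mu>0$. The kernel $\kappa_2$ is homogeneous of degree $2\mu+\beta-2$, and its singularities on the unit circle have exponents $\mu-1$ and $\beta$.

Consider a point $(s^0,y^0)\in(-1,1)\times[-1,1]^m$ at which exactly $m'$ coordinates of $y^0$ equal $s^0$. Near this point, the integrand of \eqref{split} is bounded by $|\kappa_{m'}|$ in those coordinates, times a function of the other coordinates of the kind estimated in (i). If $m'\le2$, it is therefore locally bounded in some $L^p$ with $p>1$. By compactness this settles $H_0,H_1,H_2$. The same argument shows that $\kappa_3$ is locally in $L^p$ on $\R^3\setminus\{0\}$, and hence in $L^p(S^2)$ by homogeneity.

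For $H_3$, let $s$ range over a compact subset of $(-1,1)$, put $w_j=s-y_j$, and fix a small $\varrho_0>0$. By the above, the contribution of $|w|\ge\varrho_0$ is continuous and holomorphic on all of $\mathcal D$. Since $\kappa_3$ is homogeneous of degree $3\delta-3$, the contribution of $|w|<\varrho_0$ is
\begin{equation}\label{polar}
\int_{S^2}\kappa_3(\theta)\int_0^{\varrho_0}\varrho^{3\delta-1}G(s,\varrho\theta)\,\d\varrho\,\d\theta,
\qquad G(s,w)=R_3(s;y)\prod_{j=1}^3\sigma(y_j)^a .
\end{equation}
Here $G$ is jointly continuous in $(s,w,\beta,\mu)$. So \eqref{polar} has the asserted properties for $\Re\delta>0$.

(iii) As $\delta\downarrow0$, the measures $3\delta\varrho^{3\delta-1}\d\varrho$ on $[0,\varrho_0]$ converge weakly to the unit mass at $0$. Hence $3\delta H_3(s)\to P(\zeta)G(s,0)$ locally uniformly, with $G$ taken at $\mu=-\beta$. In $R_3(s;s,s,s)$, each of the remaining $k-2$ variables carries the factor $|s-y_l|^{\mu+3\beta}=|s-y_l|^{2\beta}$, and a factor $\zeta$ if it lies below $s$. Ordering these variables gives
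\begin{equation}\label{R3}
\sigma(s)G(s,0)=\sigma(s)^{3a+1}R_3(s;s,s,s)=(k-2)!\sum_{i=1}^{k-1}\zeta^{i-1}g_i(s).
\end{equation}
The coefficient $P_3$ is the integral of a positive function over the positive octant of $S^2$. For $\zeta=1$ the kernel $\kappa_3$ is odd, so $P(1)=0$.
\end{proof}

The relation $2a=\beta-1$ makes the derivative of $\Phi_\zeta$ a multiple of $\delta$.

\begin{lemma}[Differential identity]\label{lem-ode}
For $(\beta,\mu)\in\mathcal D$ with $\Re\delta>0$,
\begin{equation}\label{ode}
\Phi_\zeta'(s)=\delta\,\big[(n-2)\sigma(s)H_3(s)-4sH_2(s)+(n+2)H_1(s)\big],\qquad s\in(-1,1).
\end{equation}
\end{lemma}

\begin{proof}
The set of parameters is convex. After integration over a compact interval of values of $s$, both sides are holomorphic on it. It is therefore enough to treat real $\beta,\mu>4$. Then we may differentiate under the integral and integrate by parts without boundary terms.

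Write $\langle v\rangle=\int v\Psi\,\d y$ and $\sigma=\sigma(s)$. From $\omega'(w)=\mu\,\omega(w)/w$ and the symmetry of $\Psi$ in $y$ we get
\begin{equation}\label{deriv}
H_0'=n\mu H_1,\qquad H_2'=(n-2)\mu H_3+2(\mu-1)\langle u_1^2u_2\rangle .
\end{equation}
The integral of $\partial_{y_1}[\sigma(y_1)u_1u_2\Psi]$ vanishes, that is,
\begin{align*}
0={}&(a+1)\big\langle\sigma'(y_1)u_1u_2\big\rangle+(1-\mu)\big\langle\sigma(y_1)u_1^2u_2\big\rangle\\
&+\beta\Big\langle\frac{\sigma(y_1)u_1u_2}{y_1-y_2}\Big\rangle+(n-2)\beta\Big\langle\frac{\sigma(y_1)u_1u_2}{y_1-y_3}\Big\rangle .
\end{align*}
Substituting $y_j=s-1/u_j$ gives
\begin{align*}
\sigma'(y_1)u_1&=2-2su_1,&\sigma(y_1)u_1^2&=\sigma u_1^2+2su_1-1,\\
\frac{\sigma(y_1)-\sigma(y_2)}{y_1-y_2}\,u_1u_2&=u_1+u_2-2su_1u_2,&
\frac{\sigma(y_1)u_1-\sigma(y_3)u_3}{y_1-y_3}&=\sigma u_1u_3+1 .
\end{align*}
We symmetrise the third bracket in $y_1,y_2$ and the fourth in $y_1,y_3$. The four brackets are then, in order,
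\[
2H_1-2sH_2,\qquad \sigma\langle u_1^2u_2\rangle+2sH_2-H_1,\qquad H_1-sH_2,\qquad \tfrac12(\sigma H_3+H_1).
\]
Since $2(a+1)=\beta+1$, we obtain
\[
2(\mu-1)\sigma\langle u_1^2u_2\rangle=(n-2)\beta\,\sigma H_3+(2-4\delta)sH_2+(2\delta+n\beta)H_1 .
\]
Insert this and \eqref{deriv} into $\Phi_\zeta'=\sigma H_2'-2sH_2+H_0'$ to get \eqref{ode}.
\end{proof}

Now fix $\beta\in(-b_0,0)$, integrate \eqref{ode}, and let $\delta\downarrow0$. By Lemma~\ref{lem-conv} only the term with $H_3$ survives. Thus, for $\mu=-\beta$ and $-1<s_1<s_2<1$,
\begin{equation}\label{key}
\Phi_\zeta(s_2)-\Phi_\zeta(s_1)=\frac{(k-1)!}{3}\,P(\zeta)\sum_{i=1}^{k-1}\zeta^{i-1}\int_{s_1}^{s_2}g_i(s)\,\d s .
\end{equation}
We need two more facts about the left-hand side.

\begin{lemma}[Boundary values]\label{lem-bv}
Let $\beta\in(-b_0,0)$ and $\mu=-\beta$. Then
\[
\lim_{s\downarrow-1}\Phi_\zeta(s)=L(\zeta),\qquad\lim_{s\uparrow1}\Phi_\zeta(s)=\zeta^{k+1}L(1/\zeta),
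\]
where $L$ is a real quadratic polynomial. Its leading coefficient is $2^\beta(k-1)!\,M_0(\beta)\,Q_2$, with a number $Q_2>0$ that does not depend on $k$.
\end{lemma}

\begin{proof}
The substitution $y\mapsto-y$ gives $\Phi_\zeta(-s)=\zeta^n\Phi_{1/\zeta}(s)$, so it suffices to prove the first limit. Put $s=-1+\eps$ with $\eps<\frac12$. By Lemma~\ref{lem-conv}(i), $H_0(s)$ converges to $R_0(-1)$, which is real and does not depend on $\zeta$.

For $\sigma H_2$ we use \eqref{split}. On $\{y_2>0\}$ the modulus of the integrand is at most a constant times
\[
\sigma(y_1)^a|s-y_1|^{\mu-1}\,\sigma(y_2)^a|y_1-y_2|^\beta .
\]
The integral of the last two factors over $y_2$ is bounded uniformly in $y_1$. The integral of the first two over $y_1$ is $O(\eps^{a+\mu})$, where $a+\mu=-\frac{1+\beta}2\in(-\frac12,0)$. As $\sigma(s)\le2\eps$, this region contributes nothing in the limit. The same holds for $\{y_1>0\}$.

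On the remaining region substitute $y_j=-1+\eps v_j$. The total power of $\eps$ is $1+2+2a+(2\mu+\beta-2)=0$, so the contribution to $\sigma H_2$ equals
\[
(2-\eps)\int_{(0,1/\eps)^2}(v_1v_2)^a\,\kappa_2(1-v_1,1-v_2)\;R_2(s;y_1,y_2)\prod_{j=1}^2(2-\eps v_j)^a\,\d v .
\]
The factors $R_2$ and $(2-\eps v_j)^a$ are bounded. Moreover,
\[
Q(\zeta)=\int_{(0,\infty)^2}(v_1v_2)^a\,\kappa_2(1-v_1,1-v_2)\,\d v
\]
converges absolutely. On bounded sets this follows as in Lemma~\ref{lem-conv}(ii). For the rest, note that $\psi(v)=v^a|1-v|^{\mu-1}$ is integrable on $(0,\infty)$, since it decays like $v^{-(3+\beta)/2}$, and that $\int\psi(v_1)|v_1-v_2|^\beta\d v_1$ is bounded for $v_2\ge2$.

By dominated convergence, $\sigma H_2\to2^{1+2a}Q(\zeta)R_2(-1;-1,-1)$. Here $1+2a=\beta$. Since $\mu+2\beta=\beta$, formula \eqref{M0} gives $R_2(-1;-1,-1)=(k-1)!\,M_0(\beta)$. Finally, $Q$ is a real quadratic polynomial, and its leading coefficient $Q_2$ is the integral of a positive function over $(0,1)^2$.
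\end{proof}

\begin{lemma}[Common zeros]\label{lem-zero}
Let $\beta\in(-b_0,0)$, $\mu=-\beta$ and $q=\e^{{\rm i}\pi\beta}$. Then $L(q)=P(q)=0$.
\end{lemma}

\begin{proof}
For $z\in\C\setminus[-1,\infty)$ define $\widetilde H_m(z)$ and $\widetilde\Phi(z)$ like $H_m(s)$ and $\Phi_\zeta(s)$, with $z$ in place of $s$ and the principal power $(y_j-z)^\mu$ in place of $\omega(s-y_j)$. The $u_j$ are now bounded, so these integrals are holomorphic in $(z,\beta,\mu)$ for $\Re\beta>-b_0$ and all $\mu\in\C$. The proof of Lemma~\ref{lem-ode} used only the logarithmic derivative of $\omega$, which is unchanged. Hence \eqref{ode} holds for the new integrals, first for real $\beta,\mu>4$ and then for all these parameters.

At $\mu=-\beta$ it follows that $\widetilde\Phi$ is constant. For real $z<-1$ we have $\widetilde\Phi(z)=(-z)^{n\mu}\varphi(1/z)$ with $\varphi$ analytic at $0$. Since $0<n\mu<1$, the constant must be zero.

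Take $z=s+{\rm i}\eps$ with $s\in(-1,1)$ and let $\eps\downarrow0$. Then $(y_j-z)^\mu$ converges to $\omega(s-y_j)$ with $\zeta=\e^{-{\rm i}\pi\mu}=q$. We have $|y_j-z|^{\mu-1}\le|y_j-s|^{\mu-1}$, and $|y_j-z|^\mu$ is bounded. So the estimates in the proof of Lemma~\ref{lem-conv} allow dominated convergence, and $\Phi_q(s)=0$ for all $s$.

This gives $L(q)=0$. It also shows that the right-hand side of \eqref{key} vanishes at $\zeta=q$. The sum there has positive real part, because $g_i>0$ and $k|\beta|<\frac12$. Hence $P(q)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-moments}]
Let first $\beta\in(-b_0,0)$. Then $M_0(\beta)$ is finite by Lemma~\ref{lem-bv}. The $g_i$ are integrable by \eqref{R3} with $\zeta=1$, since $R_3$ is bounded and $3a+1>-1$.

Put $\Pi(\zeta)=(\zeta-q)(\zeta-\bar q)$, so that $\zeta^2\Pi(1/\zeta)=\Pi(\zeta)$. The polynomials $L$ and $P$ are real, and the points $1,q,\bar q$ are distinct. Lemmas~\ref{lem-conv}(iii), \ref{lem-bv} and \ref{lem-zero} therefore give
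\[
L(\zeta)=2^\beta(k-1)!\,M_0(\beta)\,Q_2\,\Pi(\zeta),\qquad P(\zeta)=P_3\,(\zeta-1)\,\Pi(\zeta).
\]
Let $s_1\downarrow-1$ and $s_2\uparrow1$ in \eqref{key}. The left-hand side tends to $(\zeta^{k-1}-1)L(\zeta)$. After cancelling $\Pi$ we obtain the polynomial identity
\[
\sum_{i=1}^{k-1}\zeta^{i-1}\int_{-1}^1g_i(s)\,\d s=\frac{3\cdot2^\beta Q_2}{P_3}\,M_0(\beta)\,\frac{\zeta^{k-1}-1}{\zeta-1}.
\]
Comparing coefficients and using \eqref{gi}, we see that $M_i(\beta)/M_0(\beta)$ depends neither on $i\in\{1,\dots,k-1\}$ nor on $k$.

Since $b_0$ decreases with $k$, we may compute this ratio at $k=2$. There, in terms of Euler's beta function,
\[
M_1(\beta)=2^{(\beta+1)/2}\,{\rm B}\big(\tfrac{3\beta+1}2,\tfrac12\big),\qquad
M_0(\beta)=4^\beta\,{\rm B}\big(\tfrac{3\beta+1}2,\tfrac{\beta+1}2\big).
\]
By the duplication formula the ratio is $c(\beta)$. This proves \eqref{moments} on $(-b_0,0)$. As $|\nabla f|$ is bounded, both sides of \eqref{moments} are holomorphic on $\{\Re\beta>-b_0\}$, and so they agree there.
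\end{proof}

The integral $M_0$ is an ordinary Selberg integral, so all the $M_i$ are now explicit.

\begin{corollary}[Small gaps]\label{cor-gaps}
Let $k\geq 2$ and $\beta>0$, and let $\nu_\beta$ be the probability measure on $U$ with density proportional to $f^\beta$. Then, for every $1\le i\le k-1$, as $\eps\downarrow0$,
\[
\nu_\beta(x_{i+1}-x_i\le\eps)\sim\frac k\pi\,\frac{\Gamma((k+1)\beta+1)}{\Gamma(k\beta+1)}\,
\frac{\Gamma(\frac\beta2+1)^3}{\Gamma(\beta+2)\,\Gamma(\frac{3\beta}2+1)}\;\eps^{\beta+1}.
\]
\end{corollary}

\begin{proof}
The function $f(x)/(x_{i+1}-x_i)$ extends continuously to $\overline U$ and equals $\partial_{i+1}f$ on $F_i$. Hence the probability is asymptotic to
\[
\frac{\eps^{\beta+1}}{\beta+1}\,2^{-(\beta+1)/2}\,\frac{M_i(\beta)}{\int_Uf^\beta}.
\]
Selberg's formula (see \cite{FW}) states that, for $\alpha,\alpha',\gamma>0$, the integral of $h(y)^{2\gamma}\prod_j(1+y_j)^{\alpha-1}(1-y_j)^{\alpha'-1}$ over $-1<y_1<\dots<y_m<1$ is
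\[
2^{m(\alpha+\alpha'-1)+m(m-1)\gamma}\prod_{j=0}^{m-1}
\frac{\Gamma(\alpha+j\gamma)\,\Gamma(\alpha'+j\gamma)\,\Gamma((j+1)\gamma)}{\Gamma(\alpha+\alpha'+(m+j-1)\gamma)\,\Gamma(\gamma)} .
\]
Take $\gamma=\beta/2$ and $\alpha'=\gamma+\frac12$. Then $\int_Uf^\beta$ is the case $(m,\alpha)=(k,\gamma+\frac12)$, and $M_0(\beta)$ is the case $(k-1,3\gamma+\frac12)$. The quotient telescopes, and the duplication formula gives
\begin{align*}
\frac{M_0(\beta)}{\int_Uf^\beta}
&=\frac{\Gamma(\gamma)\,\Gamma((k+1)\gamma+\frac12)\,\Gamma((k+1)\gamma+1)}{2^\beta\,\Gamma(\gamma+\frac12)\,\Gamma(2\gamma+\frac12)\,\Gamma(k\gamma)\,\Gamma(k\gamma+\frac12)}\\
&=\frac{k\,\Gamma((k+1)\beta+1)\,\Gamma(\frac\beta2+1)^2}{2^\beta\sqrt\pi\;\Gamma(k\beta+1)\,\Gamma(\beta+1)\,\Gamma(\beta+\frac12)} .
\end{align*}
Now apply \eqref{moments}.
\end{proof}

\section{Exit walls}\label{sec-exit}

We return to Brownian motion and use the case $\beta=1$ of Theorem~\ref{thm-moments}. Put $Z=\int_Uf$, let $\nu(\d x)=Z^{-1}f(x)\,\d x$ be the quasi-stationary distribution, and write $\tau=\tau_1$. The first of two preparatory lemmas is standard.

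\begin{lemma}[Exit law from quasi-stationarity]\label{lem-flux}
Under $\P_\nu$, the point $B(\tau)$ has density $|\nabla f|/(2\lambda Z)$ with respect to surface measure on $\partial U$.
\end{lemma}

\begin{proof}
We have $\P_\nu(B(t)\in\cdot\,,\tau>t)=\e^{-\lambda t}\nu$. For smooth $\varphi\colon\R^k\to\R$, Dynkin's formula and Green's identity give
\[
\E_\nu\big[\varphi(B(\tau))\big]=\int\Big(\varphi+\frac{\Delta\varphi}{2\lambda}\Big)\d\nu
=\frac1{2\lambda Z}\int_U(f\Delta\varphi-\varphi\Delta f)
=\frac1{2\lambda Z}\int_{\partial U}\varphi\,|\nabla f|\,\d S .\qedhere
\]
\end{proof}

The second is a variant of \cite[Lemma 3.1]{KS}. Abbreviate
\begin{equation}\label{eta}
\eta=4k^2\exp\Big(-\frac{(k+2)\,t}{2r^2}\Big).
\end{equation}

\begin{lemma}[Approach to quasi-stationarity]\label{lem-yaglom}
Let $\eta<\frac12$ and $x\in rU$. Under $\P_x(\,\cdot\mid\tau_r>t)$, the density of $B(t)/r$ with respect to $\nu$ lies between $1-2\eta$ and $(1-2\eta)^{-1}$.
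\end{lemma}

\begin{proof}
By scaling we may take $r=1$. By \cite[Lemma 2.2]{KS}, the killed transition density is $\sum_l\e^{-t\lambda_l}f_l(x)f_l(y)$. The sum runs over integers $1\le l_1<\dots<l_k$, and
\[
\lambda_l=\tfrac12\sum_il_i^2,\qquad f_l(x)=\pm(2/\pi)^{k/2}\det\big[\sin\big(l_i(x_j+\tfrac\pi2)\big)\big]_{i,j}.
\]
Put $d_i=l_i-i$ and $m=\sum_id_i$. The $d_i$ are nonnegative and nondecreasing, so Chebyshev's sum inequality gives
\[
\lambda_l-\lambda=\sum_i\big(id_i+\tfrac12d_i^2\big)\ge\tfrac12(k+2)m .
\]
By Weyl's character formula, $f_l/f_{(1,\dots,k)}$ is, up to sign, the character of the irreducible representation $V_d$ of the compact symplectic group of rank $k$ with highest weight $(d_k,\dots,d_1)$. Its modulus is thus at most $\dim V_d$. Every $V_d$ with given $m$ occurs in $(\C^{2k})^{\otimes m}$, so these dimensions sum to at most $(2k)^m$; see \cite[\S17.3, \S24.2]{FH}.

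The transition density therefore equals its first term up to a relative error of at most $\sum_{m\ge1}\eta^m=\eta/(1-\eta)$. Dividing by its integral over $y$ gives the claim.
\end{proof}

\begin{theorem}[Exit wall, with error bound]\label{thm-exit}
Let $k\geq2$, and let $p_0,\dots,p_k$ be as in \eqref{pi}. For $r=1$ we have $\P_\nu(J=i)=p_i$. For all $r,t>0$ with $\eta<\frac12$ and all $x\in rU$,
\[
(1-2\eta)\,p_i\le\P_x(J=i\mid\tau_r>t)\le\frac{p_i}{1-2\eta},\qquad i=0,\dots,k .
\]
More generally, the law of $B(\tau_r)/r$ under $\P_x(\,\cdot\mid\tau_r>t)$ lies between the same two multiples of the law of $B(\tau)$ under $\P_\nu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-flux}, $\P_\nu(J=i)$ is proportional to $M_i(1)$. Since $c(1)=\frac43$, Theorem~\ref{thm-moments} shows that these numbers are in the ratio $3:4:\dots:4:3$. The entries of this ratio sum to $4k+2$, which proves the first claim. The others follow from Lemma~\ref{lem-yaglom}, the Markov property at time $t$, and scaling.
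\end{proof}

This proves Theorem~\ref{thm-main}. In quasi-stationarity, each neighbouring pair thus collides at rate $k(k+1)/6$, and each end point is hit at rate $k(k+1)/8$.

\begin{remark}\label{rem-fail}
Two examples with $k=3$ show that the result depends on the domain.

(a) The truncated chamber of type D is $\{|x_1|<x_2<x_3<\frac\pi2\}$, with principal eigenfunction $h(\sin^2x)\prod_j\cos x_j$, see \cite[Corollary 2.5]{KS}. Lemma~\ref{lem-flux} holds for it with the same proof. With $y=\sin^2x_2$, the exit probabilities of $\{|x_1|=x_2\}$ and $\{x_2=x_3\}$ are proportional to
\[
\int_0^1(1-y)\int_{\sqrt y}^1(v^2-y)^2\,\d v\,\d y=\frac{145}{3780},\qquad
\int_0^1(1-y)\int_0^{\sqrt y}(v^2-y)^2\,\d v\,\d y=\frac{128}{3780}.
\]
These two sets have the same area.

(b) In the untruncated chamber $W_C$, put $h_C(x)=x_1x_2x_3\,h(x_1^2,x_2^2,x_3^2)$. The role of $\nu$ is played by the density proportional to $h_C(x)\e^{-|x|^2/2}$, which evolves self-similarly under the killed heat flow. For this initial law, the exit probability of a wall is therefore proportional to the integral of $|\nabla h_C|\e^{-|x|^2/2}$ over it. With $y=x_2^2/2$, the walls $\{x_1=x_2\}$ and $\{x_2=x_3\}$ have weights
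\[
\int_0^\infty y\e^{-2y}\int_y^\infty(v-y)^2\e^{-v}\,\d v\,\d y=\frac{16}{72},\qquad
\int_0^\infty y\e^{-2y}\int_0^y(v-y)^2\e^{-v}\,\d v\,\d y=\frac{11}{72}.
\]
\end{remark}

\section{The collision point and diverging dimension}\label{sec-point}

For $\beta=1$ we can identify the functions $g_i$ themselves. From Section~\ref{sec-boundary} we use only formula \eqref{gi}.

If $X$ has law $\nu$, then $Y=\sin X$ has density $h/Z$ on $\{-1<y_1<\dots<y_k<1\}$. Let $E_1,\dots,E_k$ be independent standard exponential variables, independent of $Y$, and let $\xi_1<\dots<\xi_{k-1}$ be the zeros of $z\mapsto\sum_jE_j/(z-Y_j)$. By the Dixon--Anderson formula \cite{And,FW}, the conditional density of $\xi$ given $Y=y$ is
\begin{equation}\label{DA}
(k-1)!\,\frac{h(\xi)}{h(y)}\qquad\text{on }\{y_1<\xi_1<y_2<\dots<\xi_{k-1}<y_k\}.
\end{equation}

\begin{theorem}[Collision point]\label{thm-point}
For $k\geq2$, $r=1$ and $1\le i\le k-1$,
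\[
\P_\nu\big(J=i,\ \sin B_i(\tau)\in\d s\big)=\frac2{2k+1}\,\P(\xi_i\in\d s).
\]
\end{theorem}

\begin{proof}
For a set $S=\{e_1<\dots<e_m\}$ of positive integers, put
\[
D_S(u)=\det\big[u_l^{\,e_j-1}\big]_{j,l=1}^m,\qquad \|S\|=\sum_je_j,\qquad
w(S)=\prod_j\frac1{e_j}\prod_{j<l}\frac{e_l-e_j}{e_l+e_j}.
\]
We use two classical identities. De Bruijn's formula \cite{dB}, together with Schur's Pfaffian identity, gives
\begin{equation}\label{schur}
\int_{0<u_1<\dots<u_m<T}D_S(u)\,\d u=w(S)\,T^{\|S\|}.
\end{equation}
Next, let $y_1<\dots<y_{k-2}$ have $i-1$ entries below $s$. Let $u$ and $v$ be the increasingly ordered distances from $s$ of the entries below and above $s$, respectively. Then
\begin{equation}\label{laplace}
h(y)\prod_j(s-y_j)^2=\sum_SD_S(u)\,D_{S^c}(v).
\end{equation}
Here and below, $S$ runs over the subsets of $\{3,\dots,k\}$ with $i-1$ elements, and $S^c$ is the complement in that set. Indeed, \eqref{laplace} is the Laplace expansion of $\det[(y_l-s)^{e-1}]$, $3\le e\le k$, along the first $i-1$ columns. The factor $(-1)^{\|S\|}$ in that expansion cancels against the signs of the negative entries, up to a sign that does not depend on $S$. That sign is $+$, since all terms in \eqref{laplace} are positive.

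With $\beta=1$, formulas \eqref{gi}, \eqref{laplace} and \eqref{schur} give
\begin{equation}\label{gexp}
g_i(s)=\sum_Sw(S)\,w(S^c)\,(1+s)^{\|S\|+1}(1-s)^{\|S^c\|+1}.
\end{equation}

We now compute the density $\rho_i$ of $\xi_i$. By \eqref{DA}, the pair $(Y,\xi)$ has density $(k-1)!\,h(\xi)/Z$ on the interlacing set. Fix $\xi_i=s$, and let $u,v$ be the ordered distances from $s$ of the other $\xi_j$. Dividing \eqref{laplace} by the product of these distances gives
\[
h(\xi)=\sum_SD_{S-1}(u)\,D_{S^c-1}(v),\qquad\text{where }S-1=\{e-1\colon e\in S\}.
\]
Let $u_1'<\dots<u_i'$ be the distances from $s$ of $Y_i,\dots,Y_1$. The interlacing condition to the left of $s$ reads $0<u_1'<u_1<u_2'<\dots<u_{i-1}<u_i'<1+s$. Integrating column by column, we get
\[
\int D_{S-1}(u)\,\d u=\frac{D_{\{1\}\cup S}(u')}{\prod_{e\in S}(e-1)} .
\]
The same holds to the right of $s$, with $S^c$ in place of $S$. The two denominators multiply to $(k-1)!$. Integrating over $Y$ with \eqref{schur} yields
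\[
\rho_i(s)=\frac1Z\sum_Sw(\{1\}\cup S)\,w(\{1\}\cup S^c)\,(1+s)^{\|S\|+1}(1-s)^{\|S^c\|+1}.
\]
For every $S$,
\[
\frac{w(\{1\}\cup S)\,w(\{1\}\cup S^c)}{w(S)\,w(S^c)}=\prod_{e=3}^k\frac{e-1}{e+1}=\frac6{k(k+1)} .
\]
Comparison with \eqref{gexp} shows that $g_i=\frac16k(k+1)Z\rho_i$. By Lemma~\ref{lem-flux} and the computation leading to \eqref{gi}, the left-hand side in the theorem is $g_i(s)\,\d s/(\lambda Z)$. By \eqref{f} this equals $\frac2{2k+1}\rho_i(s)\,\d s$.
\end{proof}

Each $\rho_i$ integrates to one, so we have proved again that $\P_\nu(J=i)=2/(2k+1)$.

There is a related result in combinatorics. Up to factorials, $w(S)$ counts standard shifted tableaux of shape $S$, and the integral of $g_i(s)/(1-s^2)$ counts those of staircase shape that have a braid hook at the $i$-th diagonal position. Schilling, Thi\'ery, White and Williams \cite{STWW} evaluated the sum of these counts over $i$. Theorem~\ref{thm-point} shows that inserting the weight $1-s^2$ makes the individual terms equal.

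Finally we let $k\to\infty$, under the condition on time and radius that is used in \cite{KS}.

\begin{corollary}[Diverging dimension]\label{cor-lln}
Let $r_k>0$, $t_k\ge16r_k^2$ and $x^{(k)}\in W_A\cap r_kI^k$, and let $V$ be uniform on $[0,1]$. Then, under $\P_{x^{(k)}}(\,\cdot\mid\tau_{r_k}>t_k)$, as $k\to\infty$,
\[
\Big(\frac Jk,\ \frac{B_{J\vee1}(\tau_{r_k})}{r_k}\Big)\Longrightarrow\big(V,\ \pi(V-\tfrac12)\big).
\]
\end{corollary}

\begin{proof}
By \eqref{eta} we have $\eta\to0$. By Theorem~\ref{thm-exit} we may therefore work under $\P_\nu$ with $r=1$. There $J/k\Rightarrow V$, and the outer walls have vanishing probability.

By \cite[Corollary 4.2]{KS} for type A and Lemma~\ref{lem-yaglom}, the empirical measure of $Y$ converges in probability to the arcsine law. So the empirical measure of $X$ converges to the uniform law on $I$, and $\max_j|X_j-\pi(\frac jk-\frac12)|\to0$ in probability. Since $X_i<\arcsin\xi_i<X_{i+1}$ for all $i$, Theorem~\ref{thm-point} shows that $B_{J\vee1}(\tau)-\pi(\frac Jk-\frac12)\to0$ in probability.
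\end{proof}

\end{document}
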